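# Clustered inference for linear panel data models under degenerate misspecification: validity with three regressors but not with four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fixed effects (FE) estimator of a misspecified linear panel model with $p$ regressors, $n$ individuals and $T$ periods, without assuming that its asymptotic covariance matrix is nonsingular. We first show that each linear combination of the coefficients has a degree $k\in\{1,\dots,p,\infty\}$. After bias removal its rate of convergence is $\max\{n^{-k/2},(nT)^{-1/2}\}$, and its limit combines a normal variable with an independent Gaussian polynomial. Second, we determine when clustered inference remains valid. At any level up to 5%, the two-sided clustered $t$-test is asymptotically valid for all data generating processes in the class, and all $T$ with $n/T^3\to0$, if and only if $p\le3$. For $T=o(n^2)$ we obtain its exact worst-case rejection probability, which tends to one as $p$ grows. The joint Wald test and the percentile bootstrap can fail completely with two regressors.

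## 1. Introduction

In a cross section, robust standard errors give valid inference on the best linear approximation to a conditional mean (White, 1980). Galvao and Kato (2014), henceforth GK, proved a panel counterpart. The FE estimator converges to a pseudo-true parameter, and after bias correction its rate is $(nT)^{-1/2}$ or $n^{-1/2}$ according to whether the conditional mean of the score given the individual effect vanishes. The clustered covariance matrix (CCM) estimator of Arellano (1987) and the cross section bootstrap are valid in both cases.

These inference results require the covariance matrix of that conditional mean to be zero or nonsingular. We call the remaining case *degenerate misspecification*. It arises, for example, when the population consists of at most $p$ latent types with different slopes. Is the clustered $t$-test still robust there?

Our first goal is to describe the FE estimator in this case. We show that a linear combination of the coefficients can have any of the rates $\max\{n^{-k/2},(nT)^{-1/2}\}$, $k=1,\dots,p,\infty$, and no other. A generic model with two types exhibits all the finite values of $k$.

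Our second and main goal is to answer the question. The answer depends on the number of regressors. If $p\le3$, the two-sided test is valid at every level up to 5%, although the $t$-ratio need not be asymptotically normal. If $p\ge4$, it can overreject when $n$ and $T$ are proportional. We also identify the least favorable models.

The closest general theory of clustered inference is that of Hansen and Lee (2019). It allows rates that vary across directions, but its condition on cluster sizes implies $T/n\to0$. The effects found here begin where that condition ends. Wald tests with a vanishing gradient were studied by Drton and Xiao (2016) and Dufour, Renault and Zinde-Walsh (2025). Their limit laws correspond to an endpoint of the family obtained here, and that endpoint does not reveal the threshold (Remark 4.1). Bei and Navjeevan (2026) give impossibility results and minimum distance procedures near such points, whereas we ask when the standard procedure is itself valid.

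Section 2 defines the degree and gives examples. Section 3 treats the estimator, Section 4 treats inference, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** Bars denote averages, $v^{\otimes2}=vv'$, and $v^a$ is the $a$-th entry of $v$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The variable $Z_0$ is standard normal and independent of the other variables displayed with it.

**Note on asymptotics.** As in GK, the data generating process (DGP) is fixed and $T=T_n\to\infty$. A test is *valid* at level $\alpha$ if the limit superior of its null rejection probability is at most $\alpha$.

## 2. Degree of misspecification of a linear combination

We observe $(y_{it},x_{it})\in\mathbb R\times\mathbb R^p$, and $c_i$ is an unobserved individual effect. Regularity conditions are given in Section 3. Put $\tilde x_{it}=x_{it}-E[x_{it}\mid c_i]$, define $\tilde y_{it}$ likewise, and let
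$$A=E[\tilde x_{it}\tilde x_{it}'],\qquad \beta_0=A^{-1}E[\tilde x_{it}\tilde y_{it}],\qquad \epsilon_{it}=\tilde y_{it}-\tilde x_{it}'\beta_0 .$$
Thus $\beta_0$ is the pseudo-true parameter of GK. Define
$$A_i=E[\tilde x_{it}\tilde x_{it}'\mid c_i],\qquad s_i=E[\tilde x_{it}\epsilon_{it}\mid c_i].$$
The pair $(A_i-A,s_i)$ has mean zero. If its covariance matrix has rank $d$, we can write
$$A_i=A+\Delta(\xi_i),\qquad s_i=S\xi_i,\qquad E\xi_i=0,\quad E\xi_i\xi_i'=I_d,$$
where $\Delta$ is a linear map into symmetric matrices and $S$ is $p\times d$. Misspecification is degenerate when $0<\operatorname{rank}S<p$.

With infinitely many periods, the error of the FE estimator would be $b(\bar\xi)$, where, near the origin,
$$b(\xi)=\{A+\Delta(\xi)\}^{-1}S\xi=\sum_{j\ge1}b_j(\xi),\qquad b_j(\xi)=\{-A^{-1}\Delta(\xi)\}^{j-1}A^{-1}S\xi .$$
For $r\ne0$, define the *degree* of $r'\beta_0$ by
$$k(r)=\inf\{j:\ r'b_j\not\equiv0\}.$$
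By the Cayley–Hamilton theorem, each $b_j(\xi)$ lies in the span of $b_1(\xi),\dots,b_p(\xi)$. Hence $k(r)\in\{1,\dots,p,\infty\}$. Under correct specification $S=0$ and every degree is infinite.

*Example 1. Latent types.* If the conditional law of $(\tilde y_{it},\tilde x_{it})$ takes at most $p$ values, then $\operatorname{rank}S\le d<p$. With two types, $\Delta(\xi)=\xi\Delta_0$ and $b_j(\xi)=v_j\xi^j$, where $v_j=(-A^{-1}\Delta_0)^{j-1}A^{-1}S$.

Every triple $(A,\Delta_0,S)$ with $A\pm\Delta_0$ positive definite occurs. Take $c_i=\pm1$ with equal probabilities and, independently over $t$,
$$x_{it}\mid c_i\sim N(0,A+c_i\Delta_0),\qquad y_{it}=c_ix_{it}'(A+c_i\Delta_0)^{-1}S+e_{it},$$
with independent standard normal errors. The determinant of $(v_1,\dots,v_p)$ is a rational function of the triple. It is a Vandermonde determinant when $A=I$, $\Delta_0$ is diagonal and $S=(1,\dots,1)'$, so it is nonzero for almost every triple. The dual basis of $v_1,\dots,v_p$ then has degrees $1,\dots,p$.

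*Example 2. A randomized regressor with endogenous controls.* Let $c_i$ be uniform on $\{-1,1\}^{p-1}$, and
$$y_{it}=\theta x^1_{it}+e_{it},\qquad (x_{it}^2,\dots,x_{it}^p)'=c_i(x^1_{it}+e_{it})+\eta_{it}.$$
Here $(x^1_{it},e_{it})$ and $\eta_{it}\sim N(0,I_{p-1})$ are i.i.d., and independent of each other and of the $c_i$. The variables $x^1_{it}$ and $e_{it}$ are bounded and uncorrelated, with mean zero and variance one. Then $\beta_0=(\theta,0')'$ and
$$A_i=\begin{pmatrix}1&c_i'\\c_i&I+2c_ic_i'\end{pmatrix},\qquad A=\operatorname{diag}(1,3I),\qquad s_i=\begin{pmatrix}0\\c_i\end{pmatrix}.$$
Let $\xi_i$ consist of $c_i$ followed by the products $c_i^ac_i^b$, $a<b$. For $r=(1,0')'$,
$$r'b_1\equiv0,\qquad r'b_2(\xi)=-\tfrac13\sum_{a=1}^{p-1}(\xi^a)^2, \tag{2.1}$$
so $\theta$ has degree two.

The quantity $\sigma^2=E[(x^1_{it}e_{it})^2]$ can be any positive number. Give the two variables independent random signs. For $\sigma^2\le1$, let their squares be $1\pm\sqrt{1-\sigma^2}$ in random order. For $\sigma^2>1$, let both squares equal $\sigma^2$ with probability $\sigma^{-2}$, and zero otherwise.

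## 3. Asymptotic properties of fixed effects estimator under degenerate misspecification

Let $u_i=T^{-1/2}\sum_t(\tilde x_{it}\epsilon_{it}-s_i)$. We impose the following conditions.

- **(A1)** Individuals are i.i.d., and $c_i$ takes values in a Polish space. Given $c_i$, the process $(y_{it},x_{it})_{t\ge1}$ is stationary and strongly mixing. Its mixing coefficients are bounded by constants $\bar\alpha(j)$ with $\sum_j j\,\bar\alpha(j)^{\delta/(8+\delta)}<\infty$ for some $\delta>0$.
- **(A2)** $E[|\tilde y_{it}|^{8+\delta}+\|\tilde x_{it}\|^{8+\delta}\mid c_i]$ is bounded.
- **(A3)** $A$ is nonsingular.
- **(A4)** $V=\lim_TE[u_iu_i']$ is nonsingular.

Conditions (A1)–(A3) are those of GK, who show that $V$ exists. Condition (A4) concerns only the time series noise, and is their nonsingularity condition when $S=0$. We place no restriction on $S$. Both examples satisfy (A1)–(A4).

Let $\hat A=(nT)^{-1}\sum_{i,t}(x_{it}-\bar x_i)^{\otimes2}$. The FE estimator is $\hat\beta=\hat A^{-1}(nT)^{-1}\sum_{i,t}(x_{it}-\bar x_i)y_{it}$. Its incidental parameters bias is $\beta_T-\beta_0$, where
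$$\beta_T=\beta_0-(TA-D_T)^{-1}B_T,\qquad B_T=TE[\bar{\tilde x}_i\bar\epsilon_i],\quad D_T=TE[\bar{\tilde x}_i^{\otimes2}].$$
For even $T$, let $\tilde\beta$ be the half-panel jackknife estimator of Dhaene and Jochmans (2015), that is, $2\hat\beta$ minus the average of the FE estimators from the two halves of the panel. Put $Z_n=\sqrt n\,\bar\xi$, $U_n=\sqrt n\,\bar u$ and $\Omega=A^{-1}VA^{-1}$.

Given $r\neq0$, write
$$k=k(r),\qquad P=r'b_k,\qquad \sigma^2=r'\Omega r,\qquad \kappa=\lim T/n^{k-1}\in[0,\infty].$$
The limit $\kappa$ always exists along subsequences. If $k=\infty$, set $P=0$ and $\kappa=0$.

**Proposition 3.1.** *Assume (A1)–(A4). Then $(Z_n,U_n)\to_d(Z,U)$, where $Z\sim N(0,I_d)$ and $U\sim N(0,V)$ are independent, and*
$$\hat\beta-\beta_T=b(\bar\xi)+(nT)^{-1/2}A^{-1}U_n+o_P\{(nT)^{-1/2}\}. \tag{3.1}$$
*Consequently,*
$$\sqrt{nT}\,r'(\hat\beta-\beta_T)\to_d\sigma Z_0+\sqrt\kappa\,P(Z)\quad(\kappa<\infty),\qquad n^{k/2}r'(\hat\beta-\beta_T)\to_dP(Z)\quad(\kappa=\infty).$$
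*If $n/T^3\to0$, the same statements hold for $\tilde\beta-\beta_0$.*

**Remark 3.1 (Relation with GK).** The two rates of GK correspond to $k=1$ and $k=\infty$. After Proposition 3.1 of their arXiv version, they briefly discuss the degenerate case. They treat the term of order $n^{-1}$ as a constant and infer a shifted normal limit. That constant is $n^{-1}E[r'b_2(Z)]$, but the term itself is $n^{-1}r'b_2(Z_n)$, which remains random. In Example 2, with $T/n\to\kappa\in(0,\infty)$, the limit is $\sigma Z_0-\sqrt\kappa\,\chi^2_{p-1}/3$. Their formal propositions are unaffected.

## 4. Inference

In this section (A1)–(A4) hold, $T$ is even and $n/T^3\to0$. Let $\alpha=2\bar\Phi(z)$ with $z>0$.

### 4.1. Clustered $t$-test

Define
$$\hat\Sigma(\beta)=\frac1{n^2}\sum_i\Big\{\frac1T\sum_t(x_{it}-\bar x_i)(y_{it}-x_{it}'\beta)\Big\}^{\otimes2},\qquad \hat C=\hat A^{-1}\hat\Sigma(\tilde\beta)\hat A^{-1},$$
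so that $\hat C$ is the CCM estimator, and let $\hat t=r'(\tilde\beta-\beta_0)/(r'\hat Cr)^{1/2}$.

**Proposition 4.1.** *We have*
$$\hat t\to_d\frac{\sigma Z_0+\sqrt\kappa\,P(Z)}{\{\sigma^2+\kappa\|\nabla P(Z)\|^2\}^{1/2}}, \tag{4.1}$$
*where the limit is read as $P(Z)/\|\nabla P(Z)\|$ if $\kappa=\infty$.*

The limit is standard normal if $k\in\{1,\infty\}$ or $\kappa=0$, and hence always when $T/n\to0$. Otherwise the polynomial both displaces the numerator and inflates the denominator. Our main result decides which effect prevails.

**Proposition 4.2.** *Let $\alpha\le0.05$.*

*(i) If $p\le3$, then $\limsup\Pr(|\hat t|>z)\le\alpha$ for every DGP, every $r\ne0$ and every sequence $T_n$ with $n/T_n^3\to0$.*

*(ii) If $p\ge4$ and $T/n$ has a positive finite limit, there is a DGP for which the test on the first coefficient has $\lim\Pr(|\hat t|>z)>\alpha$.*

To see the source of the threshold, let $X\sim\chi^2_q$ and define
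$$\pi_q(\lambda)=\Pr\big(|Z_0+\lambda X|>z\sqrt{1+4\lambda^2X}\big),\qquad\lambda\ge0 .$$
By (2.1), the limiting rejection probability in Example 2 is $\pi_{p-1}(\sqrt\kappa/(3\sigma))$. Appendix C shows that
$$\pi_q(\lambda)=\alpha+z\phi(z)\,q(q-2)\lambda^2+O(\lambda^4). \tag{4.2}$$
This gives (ii). Part (i) needs inequalities valid for all $\lambda$, for indefinite quadratic forms, and for the cubic forms that appear when $T$ is at least of order $n^2$. These are proved in Appendix B.

### 4.2. Worst-case rejection probability

Example 2 turns out to be least favorable.

**Proposition 4.3.** *Let $p\ge3$ and $z>0$. The supremum of $\lim\Pr(|\hat t|>z)$ over all DGPs and all $r\neq0$ equals*
$$\begin{cases}\alpha,&\text{if }T/n\to0,\\ \sup_{\lambda\ge0}\pi_{p-1}(\lambda),&\text{if }T/n\text{ has a positive finite limit},\\ \max\{\alpha,\Pr(\chi^2_{p-1}>4z^2)\},&\text{if }T/n\to\infty\text{ and }T/n^2\to0.\end{cases}$$

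The middle value is the largest, as is seen by letting $\lambda\to0$ and $\lambda\to\infty$. It therefore determines the smallest fixed critical value that is valid throughout the range $T=o(n^2)$. At the nominal 5% level, the last value is as follows.

| $p$ | 11 | 15 | 21 | 31 |
|---|---|---|---|---|
| $\Pr(\chi^2_{p-1}>4z^2)$ | 0.12 | 0.35 | 0.76 | 0.99 |

**Remark 4.1 (Relation with singular Wald tests).** For $\kappa=\infty$, the square of (4.1) is the variable studied by Drton and Xiao (2016), Pillai and Meng (2016) and Dufour et al. (2025). Drton and Xiao bound it by $\chi^2_d/4$ for a quadratic form in $d$ variables, which makes the 5% test conservative for $d\le7$. By (4.2), an independent normal term destroys validity already with three variables. Lemma B.1 also sharpens their bound, replacing $d$ by any $q\ge2$ that bounds the numbers of positive and of negative eigenvalues. This matters here because $d$ can be of order $p^2$.

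### 4.3. Joint Wald test and cross section bootstrap

A given $r$ has degree above one only if it lies in a particular subspace. A joint test involves every direction, so it needs no such coincidence. Let $\hat F=(\tilde\beta-\beta_0)'\hat C^{-1}(\tilde\beta-\beta_0)$. Let $\hat F_0$ be the same statistic with $\hat\Sigma(\beta_0)$ in place of $\hat\Sigma(\tilde\beta)$, as in a score test.

**Proposition 4.4.** *(i) Suppose that $\operatorname{rank}S=d$, that some $r$ has degree two, and that $T/n\to\kappa>0$. If $\kappa<\infty$, then*
$$\hat F\to_d\|Z\|^2+\|N+\sqrt\kappa\,Q(Z)\|^2,$$
*where $N\sim N(0,I_{p-d})$ is independent of $Z$ and $Q$ is a nonzero quadratic map. The $\chi^2_p$ test then overrejects at every level. If $\kappa=\infty$, then $\hat F\to_P\infty$.*

*(ii) For every DGP, $\hat F_0\to_d\chi^2_p$.*

Part (i) applies to almost every two-type model in Example 1 with $p\ge2$. Thus, for $p=2$ or $3$, every two-sided $t$-test can be valid while the joint test rejects with probability tending to one. Dufour et al. (2025) found divergence for singular polynomial restrictions. Here the restriction is linear in $\beta_0$.

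Finally, let $\hat\beta^*$ be the FE estimator after resampling individuals, and let $\hat q(\gamma)$ be the conditional $\gamma$-quantile of $(\hat\beta^*-\hat\beta)^1$.

**Proposition 4.5.** *In Example 2 with $p\ge2$ and $T/n\to\infty$, $\Pr\{\theta\le\tilde\beta^1+\hat q(\gamma)\}\to0$ for every $\gamma\in(0,1)$.*

The percentile interval therefore has limiting coverage zero. This is an instance of bootstrap failure under first order degeneracy, on which see Chen and Fang (2019).

## 5. Concluding remarks

Without a rank condition on the misspecification, the FE estimator has up to $p+1$ rates, and the two-sided clustered $t$-test is robust exactly when $p\le3$. We make no claim of uniformity over DGPs that change with $n$. The bound $\alpha\le0.05$ has not been optimized, but some bound is needed, since $\pi_2(\lambda)\to e^{-2z^2}$ as $\lambda\to\infty$, and this exceeds $\alpha$ for small $z$. The worst case for $p\ge4$ when $T/n^2\not\to0$ remains open.

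## Appendix A. Proofs for Section 3

We use Theorem 3 of Yokoyama (1980) in the following form. If $\zeta_t$ is stationary and centered, $E|\zeta_t|^{4+\eta}\le M$, and its mixing coefficients satisfy $\sum_j(j+1)\bar\alpha(j)^{\eta/(4+\eta)}\le M$, then $E(\sum_{t\le T}\zeta_t)^4\le C(\eta,M)T^2$.

Let $\hat A_i=T^{-1}\sum_t(x_{it}-\bar x_i)^{\otimes2}$ and $\hat s_i=T^{-1}\sum_t(x_{it}-\bar x_i)\epsilon_{it}$. Then
$$\hat A_i=A_i+T^{-1/2}W_i-\bar{\tilde x}_i^{\otimes2},\qquad \hat s_i=s_i+T^{-1/2}u_i-\bar{\tilde x}_i\bar\epsilon_i, \tag{A.1}$$
where $W_i=T^{-1/2}\sum_t(\tilde x_{it}\tilde x_{it}'-A_i)$. Apply Yokoyama's bound given $c_i$, with $\eta=\delta/2$. It shows that $u_i$ and $W_i$ have bounded fourth moments, and that $T\bar{\tilde x}_i^{\otimes2}$ and $T\bar{\tilde x}_i\bar\epsilon_i$ have bounded second moments. Also $u_i$ and $W_i$ are centered given $c_i$, and $\xi_i$ is bounded.

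**Proof of Proposition 3.1.** Since $\xi_i$ and $u_i$ are uncorrelated, Lyapunov's theorem gives the joint limit. With $\bar A=A+\Delta(\bar\xi)$, averaging (A.1) gives
$$\hat A=\bar A-T^{-1}D_T+O_P\{(nT)^{-1/2}\}=\bar A+o_P(T^{-1/2}), \tag{A.2}$$
$$\hat\beta-\beta_0=\hat A^{-1}\{S\bar\xi+(nT)^{-1/2}U_n-T^{-1}B_T\}+O_P(n^{-1/2}T^{-1}).$$
In the three terms, replace $\hat A$ by $\bar A$, $A$ and $A-T^{-1}D_T$, respectively. Each replacement costs $o_P\{(nT)^{-1/2}\}$, which proves (3.1).

For finite $k$, Taylor expansion gives
$$n^{k/2}r'b(\bar\xi)=P(Z_n)+o_P(1),\qquad n^{(k-1)/2}\nabla(r'b)(\bar\xi)=\nabla P(Z_n)+o_P(1). \tag{A.3}$$
For $k=\infty$, $r'b$ vanishes near zero. The two limits follow.

Now apply (3.1) to the half panels. The term $b(\bar\xi)$ is unchanged, and the two noise terms average to the full-panel noise term. Corollary 3.1 of GK states that $B_T=B+O(T^{-1})$ for a constant $B$. Hence $2\beta_T-\beta_{T/2}-\beta_0=O(T^{-2})$, which is $o\{(nT)^{-1/2}\}$ if $n/T^3\to0$. ∎

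## Appendix B. Inequalities for Gaussian polynomials

Auxiliary symbols are local to this appendix. For $G\ge0$, put $u=\sqrt{1+G}$ and
$$h(m,G)=\Pr(|Z_0+m|>zu)=\bar\Phi(zu-m)+\bar\Phi(zu+m).$$
This function increases in $|m|$ and decreases in $G$.

**Lemma B.1.** *Let $q\ge2$, and let $P$ be a nonzero quadratic form with at most $q$ positive and at most $q$ negative eigenvalues. On an enlarged probability space there are independent variables $\Lambda>0$ and $X\sim\chi^2_q$ such that*
$$|P(Z)|\le\Lambda X,\qquad\|\nabla P(Z)\|^2\ge4\Lambda^2X .$$

*Proof.* After a rotation and the addition of dummy coordinates, $P=Z_+'M_+Z_+-Z_-'M_-Z_-$. Here $M_\pm$ are positive semidefinite and $Z_\pm$ are independent $N(0,I_q)$ vectors. Put $X_\pm=\|Z_\pm\|^2$ and $\lambda_\pm=Z_\pm'M_\pm Z_\pm/X_\pm$. These four variables are independent, and
$$P=\lambda_+X_+-\lambda_-X_-,\qquad\|\nabla P\|^2\ge4\lambda_+^2X_++4\lambda_-^2X_- .$$

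Let $\bar F$ be the $\chi^2_q$ survival function. On $\{P>0\}$, put $\Lambda=\lambda_+$ and $a=\lambda_-X_-/\lambda_+$, and define $X$ by
$$\bar F(X)=\bar F(X_+)/\bar F(a).$$
Given $(\lambda_+,\lambda_-,X_-)$ and $P>0$, the variable $X_+$ is $\chi^2_q$ conditioned to exceed $a$, so $X\sim\chi^2_q$. Clearly $X\le X_+$. Since $q\ge2$, $\bar F$ is log-concave, so $\bar F(X_+)\le\bar F(a)\bar F(X_+-a)$. This gives $X\ge X_+-a=P/\Lambda$, and both inequalities follow.

Argue symmetrically on $\{P<0\}$. Given $\Lambda$ and the sign of $P$, the law of $X$ is $\chi^2_q$, which proves independence. ∎

For the rest of this appendix $\alpha\le0.05$, so $z^2>3.84$. Standard bounds on Mills' ratio give
$$\bar\Phi(x)\le\bar\Phi(z)e^{-(x^2-z^2)/2}\quad(x\ge z),\qquad \phi(z)/z\le(1+z^{-2})\bar\Phi(z)\le1.27\,\bar\Phi(z). \tag{B.1}$$
The $\chi^2_1$ survival function is log-convex, and $\log20/3.84<0.8$. Hence
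$$\alpha\ge e^{-0.8z^2},\qquad\Pr(Z_0^2+w^2>z^2)\le\alpha^{1-w^2/z^2}\le\alpha e^{0.8w^2}. \tag{B.2}$$
For $w\ge0$, the Cauchy–Schwarz inequality gives
$$x+w\sqrt G\le(x_+^2+w^2)^{1/2}\,u. \tag{B.3}$$

**Lemma B.2.** *$\pi_2(\lambda)\le\alpha$ for every $\lambda>0$.*

*Proof.* Put $\mu=2\lambda$, $\nu=z\mu$ and $f(v)=h(\mu v,2\mu^2v)$. Then $\pi_2(\lambda)=Ef(Y)$, with $Y$ standard exponential.

**Case 1: $\nu^2\le2/3$.** Write
$$y=\mu^2v,\qquad u=\sqrt{1+2y},\qquad\Theta=\nu uv,\qquad\Psi=(1+\nu^2)v+\mu^2v^2/2 .$$
Integration by parts gives
$$\pi_2(\lambda)-\alpha=\int_0^\infty e^{-v}f'(v)\,dv=2\mu\phi(z)\int_0^\infty I\,dv,\qquad I=e^{-\Psi}\Big(\sinh\Theta-\frac\nu u\cosh\Theta\Big).$$
Let $\gamma=\min\{3,2/(3\nu^2)\}\in[1,3]$ and
$$g=e^{-\Psi}\Big(\sinh\Theta+\frac{\gamma\nu y}u\cosh\Theta\Big).$$
Then $g(0)=g(\infty)=0$. Using $\Psi'=1+\nu^2+y$, $\Theta'=\nu(1+3y)/u$ and $(y/u)'=\mu^2(1+y)/u^3$, we obtain
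$$(1+\nu^2)I+g'=e^{-\Psi}\Big(C_1\sinh\Theta+C_2\frac\nu u\cosh\Theta\Big),$$
$$C_1=y\Big(\gamma\nu^2\frac{1+3y}{1+2y}-1\Big),\qquad C_2=\gamma\mu^2\frac{1+y}{1+2y}-\nu^2+(3-\gamma-\gamma\nu^2)y-\gamma y^2 .$$
It suffices to show that $C_1,C_2\le0$.

We have $C_1\le0$ because $\gamma\nu^2\le2/3$. Since $\mu^2\le\nu^2/3$, we have $C_2\le0$ when $\gamma=3$. Otherwise $\gamma\nu^2=2/3$, and
$$C_2\le-\nu^2(1-\gamma/3)+(7/3-\gamma)y-\gamma y^2 .$$
The right side is nonpositive on $y\ge0$ provided that $(7/3-\gamma)_+^2\le\frac83(1-\gamma/3)$. This holds with equality at $\gamma=1$ and $\gamma=3$, and between them by convexity.

**Case 2: $\nu^2>2/3$.** We bound the two tails separately. By (B.1), the lower tail is at most
$$\bar\Phi(z)\,Ee^{-(\nu+\nu^2)Y}=\bar\Phi(z)/(1+\nu+\nu^2)\le0.403\,\bar\Phi(z).$$
By (B.3) with $w^2=Y/2$, the upper tail is at most
$$\Pr\{(Z_0)_+^2+Y/2>z^2\}=\bar\Phi(z)+\phi(z)e^{-3z^2/2}\int_0^ze^{3x^2/2}dx+\tfrac12e^{-2z^2}.$$
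Termwise comparison of power series gives
$$z\int_0^ze^{3x^2/2}dx\le\tfrac49e^{3z^2/2}+\tfrac13z^2\le0.45\,e^{3z^2/2}.$$
The middle term is therefore at most $0.572\,\bar\Phi(z)$ by (B.1). The last term is at most $0.01\,\bar\Phi(z)$ by (B.2). The two tails sum to at most $1.985\,\bar\Phi(z)<\alpha$. ∎

**Lemma B.3.** *Split $Z=(Z_{(1)},Z_{(2)})$ with $Z_{(1)}\in\mathbb R^2$. Let $P(Z)=C(Z_{(1)})+Q(Z_{(1)})'Z_{(2)}$, where $C$ is a cubic form and $Q$ is a vector of quadratic forms. Then $Eh(P(Z),\|\nabla P(Z)\|^2)\le\alpha$.*

*Proof.* **Step 1: radial reduction.** Adding a dummy coordinate if necessary, assume $Z_{(2)}$ is nonempty. Write $Z_{(1)}=\varrho\omega$ with $\|\omega\|=1$. Choose a unit vector $e=e(\omega)$ with $Q(\omega)=\|Q(\omega)\|e$, and put $N=e'Z_{(2)}$.

Then $R^2=\varrho^2+N^2$ is $\chi^2_3$ and is independent of $(\omega,\varrho/R,N/R)$. Moreover $P=\Lambda R^3$, where $\Lambda$ is a function of the latter variables. The derivative of $P$ along the unit vector $(Z_{(1)},Ne)/R$ is $3\Lambda R^2$. It therefore suffices to prove
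$$Eh(\lambda R^3,9\lambda^2R^4)\le\alpha\qquad(\lambda>0). \tag{B.4}$$
Define
$$K(G)=\alpha-h(0,G),\qquad H(G,w)=h(w\sqrt G,G)-\alpha .$$
Steps 2 and 3 show that, for $G,w>0$,
$$H(G,w)\le K(G)\{g(w)-1\},\qquad g(w)=w^2+1.7e^{w^2}1\{w^2>2\}. \tag{B.5}$$

**Step 2: $w^2\le2$.** Put $m=w\sqrt G$, $\Theta=zum$ and $\operatorname{sh}\Theta=\sinh\Theta/\Theta$. Since $K'(G)=z\phi(zu)/u$, differentiation gives
$$\partial_GH/K'=e^{-m^2/2}\{(w^2+m^2)\operatorname{sh}\Theta-\cosh\Theta\}. \tag{B.6}$$
Also
$$\Theta^2=z^2m^2(1+m^2/w^2)\ge1.8\,m^2(2+m^2). \tag{B.7}$$

We need two inequalities. The first is
$$\operatorname{sh}\Theta\ge\cosh(\Theta/\sqrt3)\ge\exp\{(1+\Theta^2/3)^{1/2}-1\}\ge e^{m^2/2}. \tag{B.8}$$
Its three steps follow from power series, from $\tanh x\ge x/\sqrt{1+x^2}$, and from (B.7).

For the second, note that
$$1.8\cosh\Theta\,(\cosh\Theta-2\operatorname{sh}\Theta+1)\ge(\sinh\Theta-\Theta/2)^2 .$$
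Indeed, both sides vanish at zero, and their coefficients of $\Theta^{2j}/(2j)!$ are
$$1.8\Big\{4^j\Big(\frac12-\frac2{2j+1}\Big)+1\Big\}\qquad\text{and}\qquad\frac{4^j}2-2j+\frac12\,1\{j=1\}.$$
For $j=1,2,3$, the braces equal $1/3$, $13/5$, $103/7$, and the right coefficients equal $1/2$, $4$, $26$. For $j\ge4$, the left coefficient exceeds $4^j/2$.

Thus $\Gamma=\cosh\Theta/(\operatorname{sh}\Theta-1/2)>0$ satisfies $1.8\,\Gamma(\Gamma-2)\ge\Theta^2$. By (B.7), $\Gamma\ge2+m^2$, so that
$$(2+m^2)\operatorname{sh}\Theta-\cosh\Theta\le1+m^2/2\le e^{m^2/2}. \tag{B.9}$$
By (B.8) and (B.9), the ratio (B.6) is at most $1-(2-w^2)=w^2-1$. Integrating from $G=0$ gives (B.5).

**Step 3: $w^2>2$.** Let $\tau=z^2G/2$ and $\mathcal D=h(m,G)-h(0,G)=H+K$. The Cauchy–Schwarz inequality and (B.2) give $\mathcal D\le\alpha e^{0.8w^2}$.

Next, $\mathcal D$ is a second difference of $\bar\Phi$, so $\mathcal D\le m^2\sup_{x\ge zu-m}x\phi(x)$. By (B.3), every such $x$ satisfies $x_+^2\ge z^2-w^2$. Treating $x\le z$ and $x>z$ separately, we get $x\phi(x)\le z\phi(z)e^{w^2/2}$. Hence $\mathcal D\le1.27\,\alpha\tau w^2e^{w^2/2}$.

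Finally, (B.1) gives $K\ge\alpha(1-e^{-\tau})\ge\alpha\tau/(1+\tau)$. Therefore
$$\frac{\mathcal D}K\le\frac{\mathcal D}\alpha+\frac{\mathcal D}{\alpha\tau}\le e^{0.8w^2}+1.27w^2e^{w^2/2}\le(e^{-0.4}+2.54e^{-1})e^{w^2}<1.7e^{w^2},$$
which proves (B.5).

**Step 4: integration.** In (B.4), $w=R/3$ and $G=9\lambda^2R^4$. Since $K$ is concave with $K(0)=0$, the ratio $K(G)/G$ decreases in $R$. Let $c>0$ be its value at $R=3$. The function $g(R/3)-1$ has the sign of $R-3$, so (B.5) yields
$$EH\le9c\lambda^2E[R^4\{g(R/3)-1\}].$$
Weighting the $\chi^2_3$ law of $R^2$ by $R^4$ gives the $\chi^2_7$ law. Under that law, the mean of $g(R/3)$ is
$$\tfrac79+1.7\,(9/7)^{7/2}\Pr(\chi^2_7>14)<\tfrac79+1.7\times2.42\times0.052<1 .$$
Here $\Pr(\chi_7^2>14)=2\bar\Phi(\sqrt{14})+\sqrt{28/\pi}\,e^{-7}(281/15)<0.052$. This proves (B.4). ∎

## Appendix C. Proofs for Section 4

**Lemma C.1.** *Let $J_n$ be the Jacobian of $b$ at $\bar\xi$. Uniformly in $r\ne0$,*
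$$\frac{n\,r'\hat Cr}{r'(J_nJ_n'+T^{-1}\Omega)r}\to_P1,\qquad\frac{n\,r'\hat\Sigma(\beta_0)r}{r'(SS'+T^{-1}V)r}\to_P1 .$$

*Proof.* We have $n\hat C=n^{-1}\sum_i\psi_i^{\otimes2}$, where $\psi_i=\hat A^{-1}\{\hat s_i-\hat A_i(\tilde\beta-\beta_0)\}$. By (A.1), (A.2) and Proposition 3.1,
$$\psi_i=\bar A^{-1}\{s_i-A_ib(\bar\xi)\}+T^{-1/2}A^{-1}u_i+\rho_i,\qquad n^{-1}\sum_i\|\rho_i\|^2=o_P(T^{-1}).$$
Since $J_nv=\bar A^{-1}\{Sv-\Delta(v)b(\bar\xi)\}$ and $\bar Ab(\bar\xi)=S\bar\xi$, the first term is exactly $J_n(\xi_i-\bar\xi)$.

By Chebyshev's inequality, the empirical second moment matrix of $(\xi_i-\bar\xi,V^{-1/2}u_i)$ converges in probability to the identity. This proves the first claim with $\rho_i$ omitted. By (A4), the denominator is at least a constant times $\|r\|^2/T$, so $\rho_i$ is negligible. The second claim follows in the same way from (A.1), since $n\hat\Sigma(\beta_0)=n^{-1}\sum_i\hat s_i^{\otimes2}$. ∎

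**Proof of Proposition 4.1.** Combine Lemma C.1, Proposition 3.1 and (A.3). For $\kappa=\infty$, use that $\nabla P(Z)\ne0$ almost surely. ∎

The limit (4.1) has no atom at $\pm z$. This follows from the normal term if $\kappa<\infty$, and from polar coordinates if $\kappa=\infty$. So, for finite $\kappa$,
$$\lim\Pr(|\hat t|>z)=Eh\big(cP(Z),c^2\|\nabla P(Z)\|^2\big),\qquad c=\sqrt\kappa/\sigma, \tag{C.1}$$
and the case $\kappa=\infty$ is obtained by letting $c\to\infty$.

Suppose $k=2$. Then $r'A^{-1}S=0$, so $\ker S$ has codimension at most $p-1$. The form $P(\xi)=-r'A^{-1}\Delta(\xi)A^{-1}S\xi$ vanishes on $\ker S$. Consequently,
$$P\text{ has at most }p-1\text{ eigenvalues of each sign.} \tag{C.2}$$

**Proof of Proposition 4.2.** (i) Passing to subsequences, assume that $\kappa$ exists. Only $k=2$ and $k=3$ need attention.

If $k=2$, then (C.2) and Lemma B.1 bound (C.1) by $E\pi_2(c\Lambda)$. This is at most $\alpha$ by Lemma B.2.

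If $k=3$, then $p=3$. After a linear change of the regressors and a rescaling of $r$, we have $A=I$ and $r=(1,0,0)'$. Since $r'b_1\equiv0$,
$$S\xi=\begin{pmatrix}0\\v(\xi)\end{pmatrix},\qquad\Delta(\xi)=\begin{pmatrix}a_0(\xi)&a(\xi)'\\a(\xi)&D(\xi)\end{pmatrix},$$
with $a(\xi),v(\xi)\in\mathbb R^2$. The identity $r'b_2\equiv0$ says that $a'v\equiv0$, and therefore $P=a'Dv$.

The form $a'v$ on $\mathbb R^4$ has signature $(2,2)$, so any subspace on which it vanishes has dimension at most two. Thus the linear map $\xi\mapsto(a,v)$ has rank at most two. After a rotation, and with dummy coordinates if needed, $a$ and $v$ depend only on the first two coordinates of $\xi$. Since $D$ is linear, $cP$ has the form required by Lemma B.3, and (C.1) is at most $\alpha$.

(ii) The function $h$ is even in $m$, and the derivatives of $\bar\Phi$ are bounded. Taylor expansion gives, uniformly in $m$ and $G\ge0$,
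$$h(m,G)=\alpha+z\phi(z)(m^2-G)+O(m^4+G^2).$$
Put $m=\lambda X$ and $G=4\lambda^2X$. Since $EX^2-4EX=q(q-2)$, we obtain (4.2). For $q=p-1\ge3$, take $\sigma$ sufficiently large in Example 2. ∎

**Proof of Proposition 4.3.** In all three regimes $T/n^2\to0$, so $\hat t$ is asymptotically standard normal unless $k=2$ and $\kappa>0$. In that case apply Lemma B.1 with $q=p-1$, as (C.2) permits.

For finite $\kappa$, (C.1) is at most $E\pi_{p-1}(c\Lambda)\le\sup_\lambda\pi_{p-1}(\lambda)$. For $\kappa=\infty$, we have $P^2/\|\nabla P\|^2\le X/4$. These are the upper bounds.

Conversely, Example 2 yields $\pi_{p-1}(\lambda)$ for every $\lambda>0$ when $\kappa$ is finite, and $\Pr(\chi^2_{p-1}>4z^2)$ when $\kappa=\infty$. Any DGP with $S=0$ yields $\alpha$. ∎

**Proof of Proposition 4.4.** (i) Put $v_n=\Omega^{-1/2}(\tilde\beta-\beta_0)$ and $L_n=\Omega^{-1/2}J_n$. Then $L_n\to_PL=\Omega^{-1/2}A^{-1}S$, which has full column rank. Let $\Pi_n$ and $\Pi$ project onto the orthogonal complements of the ranges of $L_n$ and $L$. Lemma C.1 and the singular value decomposition of $L_n$ give
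$$\hat F=\{1+o_P(1)\}\big\{n\|(L_n'L_n)^{-1}L_n'v_n\|^2+nT\|\Pi_nv_n\|^2\big\}.$$
Since $\sqrt n\,v_n=LZ_n+o_P(1)$, the first term is $\|Z_n\|^2+o_P(1)$.

Euler's identity gives $b(\bar\xi)-J_n\bar\xi=-b_2(\bar\xi)+O_P(n^{-3/2})$. As $\Pi_nL_n=0$,
$$\sqrt{nT}\,\Pi_nv_n=\Pi\Omega^{-1/2}A^{-1}U_n+\sqrt{T/n}\,\{Q(Z_n)+o_P(1)\}+o_P(1),\qquad Q=-\Pi\Omega^{-1/2}b_2 .$$
If $r$ has degree two, then $\Omega^{1/2}r$ lies in the range of $\Pi$ and $r'\Omega^{1/2}Q=-r'b_2\not\equiv0$. Hence $Q(Z)\ne0$ almost surely. Identifying the range of $\Pi$ with $\mathbb R^{p-d}$ gives both limits. Overrejection follows because noncentral $\chi^2$ tails increase strictly with the noncentrality.

(ii) By (A.2) and Proposition 3.1,
$$\sqrt n\,\hat A(\tilde\beta-\beta_0)=M_T\begin{pmatrix}Z_n\\V^{-1/2}U_n\end{pmatrix}+o_P(T^{-1/2}),\qquad M_T=(S,\ T^{-1/2}V^{1/2}).$$
The deterministic matrices $(M_TM_T')^{-1/2}M_T$ have orthonormal rows, and $\|(M_TM_T')^{-1/2}\|=O(T^{1/2})$. Arguing along convergent subsequences, $(M_TM_T')^{-1/2}\sqrt n\,\hat A(\tilde\beta-\beta_0)\to_dN(0,I_p)$. Lemma C.1 completes the proof. ∎

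**Proof of Proposition 4.5.** Multinomial weights are independent of the data and have second moments at most two. They therefore at most double the unconditional variance of each centered average in the proof of (3.1). That proof gives $\hat\beta^*-\beta_T=b(\bar\xi^*)+O_P\{(nT)^{-1/2}\}$.

The bootstrap central limit theorem for a mean (Bickel and Freedman, 1981) gives $\sqrt n\,\bar\xi^*\to_dN(0,2I_d)$ unconditionally. By (2.1), Proposition 3.1 and $T/n\to\infty$,
$$Y_n:=n\{\tilde\beta^1+(\hat\beta^*-\hat\beta)^1-\theta\}\to_d-\tfrac23\chi^2_{p-1}.$$
Thus $\Pr(Y_n\ge0)\to0$. On the event $\theta\le\tilde\beta^1+\hat q(\gamma)$, the probability of $Y_n\ge0$ given the data is at least $1-\gamma$. Markov's inequality completes the proof. ∎
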